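\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed anonymous computation with real inputs: a generic characterization of the smooth functions computable by stable, initialization-free algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider identical anonymous nodes that hold real inputs, apply a continuous time-invariant update, and send $k$ real numbers per link and round. On every connected network and from every initial state, they must converge to a stable equilibrium that displays a given function of the empirical distribution of the inputs. For three times continuously differentiable functions, we show that the following are equivalent near every distribution outside a nowhere dense set: the function is computable; its second derivative has bounded rank $r$; it is a nondegenerate critical value of an objective $\frac1n\sum_i\varphi(x_i,\theta)$ with finitely many variables. The least possible $k$ then lies between $r/2$ and $3r+3$. For polynomial statistics we obtain a characterization with no exceptional set. The Gini mean difference is not computable, and its best uniform approximation has error of order $1/k^2$.
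\end{abstract}

\section{Introduction}

Many algorithms for sensor fusion and multiagent coordination are dynamical systems. Each node holds a real measurement $x_i$, keeps a few real variables, and updates them using what its neighbors send, until all nodes display a common function of the measurements. Here are three typical tasks.

\medskip
\noindent{\bf (a) Moments:} The nodes want the mean or the variance of the measurements. They can run one averaging algorithm for each moment.

\noindent{\bf (b) Model fitting:} The nodes want the minimizer, or the minimum value, of an empirical loss $\frac1n\sum_i\varphi(x_i,\theta)$. This is the subject of distributed optimization. The quantities being averaged now depend on the current estimate of $\theta$, but their number is still independent of $n$.

\noindent{\bf (c) Dispersion and goodness of fit:} The nodes want the Gini mean difference $\frac1{n^2}\sum_{i,j}|x_i-x_j|$, or the distance between the distribution of their measurements and a reference distribution. The obvious methods handle an amount of data that grows with $n$.
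\medskip

Is there a bounded-size algorithm for (c), or for any task that is not a form of (a) or (b)? Hendrickx, Olshevsky and Tsitsiklis \cite{HOT09} formulated the question of what bounded anonymous nodes can compute, and studied it for finite automata with finitely many input values. With real variables, the question cannot be settled by counting. One real number holds arbitrarily many digits, and an asymptotic algorithm sends infinitely many messages. We study a model with the following features.

\smallskip
\noindent{\bf Identical and anonymous nodes:} The rule at a node depends only on its degree. Nothing is known about the size or the topology of the network.

\smallskip
\noindent{\bf Bounded continuous updates:} The rule is continuous and time-invariant. The state is finite-dimensional, and a message consists of $k$ real numbers. We call $k$ the \emph{width}.

\smallskip
\noindent{\bf No initialization:} The outputs converge to the right value from every initial state. The network therefore recovers by itself after inputs change, nodes join or leave, or memory is corrupted.

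\smallskip
\noindent{\bf Stability:} The state converges, and a small perturbation of the limit or of the inputs causes only a small excursion.

\subsection{Goal and Contribution}

We characterize, up to a nowhere dense set of distributions, the smooth functions that are locally computable in this model. A target is a function $h(\mu)$ of the empirical distribution $\mu$ of the inputs, and ``smooth'' means three times continuously differentiable with respect to $\mu$. The deciding quantity is the rank of the second derivative of $h$.

We first prove that if $h$ is computable with width $k$ on an open set of distributions, then this rank is at most $2k$ throughout the set (Theorem \ref{thm:nec}). The bound holds even for nodes that have identifiers and know the network. It also holds if the internal state oscillates forever, provided that it is uniformly ultimately bounded.

Conversely, where the rank is locally equal to $r$, we show that $h$ is generically a critical value of an objective $\frac1n\sum_i\varphi(x_i,\theta)$ with $\theta\in\R^r$. We compute any such nondegenerate critical value, for distributions near a given one, with width $3r+3$ on all connected networks. No convexity is needed. Width $r^2+3r+3$ suffices for geometric convergence.

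Together, these results give Theorem \ref{thm:main}. Outside the exceptional set, \emph{a smooth function is locally computable exactly when it is the value of a problem of type (b)}, with saddle points allowed as well as minima. The rank determines the width up to a constant factor.

For polynomial statistics, no exceptional set or localization is needed: such a statistic is computable if and only if it is a polynomial in finitely many averages. The Gini mean difference is not computable on any open set, and the best error achievable with width $k$ is $\Theta(1/k^2)$.

Finally, some stability or boundedness assumption is necessary. If one internal variable may grow forever, then the outputs can be made to converge to any continuous $h$ with width three. Our lower bounds make no claim about algorithms that are discontinuous, time-varying, or correct only from a prescribed initial state.

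\subsection{Overview of previous work}

For finite input alphabets, \cite{HOT09,HOT11} show that computable functions depend only on the frequencies of the input values, and reduce a large class of such functions to averaging. Later work treats weaker automata \cite{CGHE} and dynamic networks with memory that grows with $n$ \cite{DV}.

For real inputs, consensus on a general function was formulated in \cite{OM}. Protocols for generalized means, and conditions under which a given protocol agrees on a given function, appear in \cite{BGP,Cor}. Averaging without initialization is achieved by the proportional-integral estimator of \cite{FYL}, a discrete form of which is our basic subroutine. Our algorithms also draw on gradient tracking \cite{NOS}, step sizes driven by accumulated squares \cite{DHS}, and Newton--Raphson consensus \cite{VZ}. Our stability notion is semistability \cite{HHB}, with the inputs regarded as part of the state.

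Ranks of mixed second derivatives bound the total number of messages in smooth terminating protocols \cite{Abe,LT}. Those bounds do not restrict the width of an algorithm that runs forever. Closest to our necessary condition is the theory of message spaces of economic mechanisms, which bounds the dimension of equilibrium messages by splicing arguments \cite{MR} and by rank conditions \cite{Chen}. The stable case of Theorem \ref{thm:nec} adapts that method. The ultimately bounded case assumes no continuous choice of equilibria, and uses a fixed point theorem of Horn \cite{Horn}.

The fact that a function with degenerate Hessian of constant rank is affine along its null directions is classical \cite{HN}; we prove the version needed for distributions. Statistics obtained by minimizing an expected loss are studied in the theory of elicitation complexity \cite{FK}, where that form is part of the definition.

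The present results differ from this literature in two ways. (i) The sum structure is a conclusion, derived for arbitrary algorithms in the model. (ii) The lower bound is generically matched, up to a constant factor, by an anonymous algorithm that converges from every state on every connected network.

\section{Formal description of the model}\label{sec:model}

A \emph{network} is a connected bidirectional graph with $n\ge2$ nodes, in which each node numbers its own links. Node $i$ has a constant input $x_i\in X=[0,1]^q$. Let $D$ be the set of Borel probability measures on $X$ with the weak topology; it is compact and metrizable. The distribution of $x\in X^n$ is $\mu_x=\frac1n\sum_i\delta_{x_i}$. The symmetry arguments of \cite[Section 3]{HOT09} do not use finiteness of the alphabet, so it suffices to consider targets of the form $h(\mu_x)$.

An \emph{algorithm of width $k$} specifies, for every degree $d$, a finite-dimensional real state space and three continuous maps. The first maps the input and state of a node to $d$ messages in $\R^k$, one per link. The second maps the input and state to an output $y_i\in\R$. The third maps the input, the state and the $d$ incoming messages to the next state. On a given network, the vector $z$ of all states thus obeys
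\[ z(t+1)=T(x,z(t)) \]
with $T$ continuous. An \emph{equilibrium} for $x$ is a solution of $T(x,z)=z$.

Let $U\subseteq D$ and $h:U\to\R$. In the following definitions, the requirement applies to every network, and all inputs are restricted to have distribution in $U$.
\begin{itemize}
\item The algorithm \emph{reaches} $h$ on $U$ if $y_i(t)\to h(\mu_x)$ for every $i$, every $x$ and every $z(0)$.
\item It is \emph{stable} on $U$ if every run converges, and the limit $z^*$ of a run with input $x$ has the following property. For every $\epsilon>0$ there is $\delta>0$ such that every run whose input and initial state are within $\delta$ of $(x,z^*)$ stays within $\epsilon$ of $z^*$.
\item It is \emph{ultimately bounded} on $U$ if every compact set of inputs admits a radius $R_0$ with the following property. For every $R$ there is $t_0$ such that $|z(0)|\le R$ implies $|z(t)|\le R_0$ for all $t\ge t_0$ and all inputs in the set.
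\end{itemize}
We say that $h$ is \emph{computable on $U$ with width $k$} if some algorithm of width $k$ reaches $h$ and is stable on $U$. Ultimate boundedness is used only as an alternative hypothesis in the lower bound.

Now let $U$ be open. We call $h$ \emph{smooth} if there are continuous functions $h^{(j)}$ on $U\times X^j$, for $0\le j\le3$, with $h^{(0)}=h$ and
\[ \frac{d}{dt}\Big|_{t=0+}h^{(j)}\big(\mu+t(\nu-\mu);x_1,\dots,x_j\big)=\int h^{(j+1)}(\mu;x_1,\dots,x_j,x)\,d(\nu-\mu)(x) \]
for $j\le 2$, $\mu\in U$ and $\nu\in D$. No differentiability in $x$ is required. A \emph{direction} is a finite signed measure of total mass zero. On a finite-dimensional affine family of measures in $U$, a smooth function is $C^3$, and its derivatives are obtained by integrating $h^{(j)}$ against directions. Its \emph{Hessian} is the bilinear form
\[ H_\mu(\sigma,\sigma')=\iint h^{(2)}(\mu;x,x')\,d\sigma(x)\,d\sigma'(x'). \]

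We say that $\mu$ \emph{admits} the direction $\sigma$ if $\mu\pm\epsilon\sigma\in D$ for some $\epsilon>0$. Given finitely many directions $\sigma_j$, mixing $\mu$ with a small multiple of $\sum_j|\sigma_j|$ gives an arbitrarily close distribution that admits them all. By continuity, $H_\mu$ is therefore symmetric and determined by $h$.

The \emph{rank} $r(\mu)\le\infty$ is the supremum of the ranks of the finite matrices $[H_\mu(\sigma_i,\sigma_j)]$. It is lower semicontinuous, since nonzero minors persist under small perturbations. The \emph{local rank} $\rho(\mu)$ is the infimum of $\sup_{\nu\in V}r(\nu)$ over the neighborhoods $V$ of $\mu$.

Finally, let $\Theta\subseteq\R^r$ be open. A \emph{loss} is a function $\varphi:X\times\Theta\to\R$ that is jointly continuous together with its first two derivatives in $\theta$. We write
\[ \Phi_\mu(\theta)=\int\varphi(x,\theta)\,d\mu(x). \]
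The function $h$ has a \emph{variational form of dimension $r$ at $\mu_0$} if there are a loss and a continuous map $\theta(\mu)$ such that, for all $\mu$ near $\mu_0$,
\[ h(\mu)=\Phi_\mu(\theta(\mu)),\qquad \nabla\Phi_\mu(\theta(\mu))=0,\qquad \det\nabla^2\Phi_\mu(\theta(\mu))\ne0 . \]

\section{Necessary condition for computability}

Throughout this section, the network is a path with $2N$ nodes. We write its input as $(a,b)$, where $a,b\in X^N$ are the inputs of the two halves, and put $f(a,b)=h(\mu_{(a,b)})$. The two messages on the middle link form a vector in $\R^{2k}$, which we call the \emph{cut message}.

\begin{lemma}\label{lem:splice}
Suppose that an algorithm reaches $h$ on $U$.

(a) Suppose that $(a,b)$, $(a',b')$, $(a,b')$ and $(a',b)$ have distributions in $U$. If an equilibrium for $(a,b)$ and an equilibrium for $(a',b')$ have the same cut message, then $f$ takes the same value at all four inputs.

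(b) If the algorithm is stable on $U$, then the limit $\zeta(x)$ of the run from $z(0)=0$ is an equilibrium, and it is continuous in $x$.
\end{lemma}

\begin{proof}
(a) A run that starts at an equilibrium is constant, so all outputs at an equilibrium are correct. Join the left half of the first equilibrium to the right half of the second. Every node receives the same messages as before, so we obtain an equilibrium for $(a,b')$. Its left outputs equal $f(a,b)$ and its right outputs equal $f(a',b')$. Both must equal $f(a,b')$. The input $(a',b)$ is treated in the same way.

(b) The limit is an equilibrium because $T$ is continuous. Given $\epsilon$, take $\delta$ from the definition of stability at $(x,\zeta(x))$, and a time at which the run is within $\delta/2$ of $\zeta(x)$. For $x'$ close enough to $x$, the input $x'$ and the state of its run at that time are within $\delta$ of $(x,\zeta(x))$. Hence $|\zeta(x')-\zeta(x)|\le\epsilon$.
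\end{proof}

We next use a large rank to construct a family of inputs whose distant members cannot share a cut message.

\begin{proposition}\label{prop:family}
Let $h$ be smooth on the open set $U$, and suppose that $r(\mu)\ge s$ for some $\mu\in U$. Let $B$ be the closed unit ball of $\R^s$. There are $N$ and continuous maps $a,b:B\to X^N$ such that all inputs $(a(u),b(u'))$ have distribution in $U$, and
\begin{equation}\label{eq:mixed}
f(a(u),b(u))+f(a(u'),b(u'))-f(a(u),b(u'))-f(a(u'),b(u))>0
\end{equation}
whenever $|u-u'|\ge1/4$.
\end{proposition}

\begin{proof}
Choose directions $\sigma_i,\sigma'_j$, for $1\le i,j\le s$, such that $[H_\mu(\sigma_i,\sigma'_j)]$ is invertible. Move $\mu$ slightly so that it admits them all, and then recombine the $\sigma'_j$ so that the matrix is the identity. Put
\[ \alpha(u)=\mu+2\epsilon\sum_ju_j\sigma_j,\qquad \beta(u)=\mu+2\epsilon\sum_ju_j\sigma_j',\qquad F(u,u')=h\Big(\frac{\alpha(u)+\beta(u')}2\Big). \]
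For small $\epsilon>0$, these are defined on a neighborhood of $B\times B$, and the matrix $\partial_u\partial_{u'}F$ is within $\epsilon^2/2$ of $\epsilon^2I$ in operator norm. Integrating it gives
\[ F(u,u)+F(u',u')-F(u,u')-F(u',u)\ge\tfrac12\epsilon^2|u-u'|^2 . \]
The measures $(\alpha(u)+\beta(u'))/2$ form a compact subset of $U$, and $h$ is uniformly continuous on a neighborhood of this set. It therefore suffices to approximate $\alpha(u)$ and $\beta(u)$, uniformly in $u$, by the distributions of continuous families of $N$ points.

Partition $X$ into Borel sets $X_0,\dots,X_M$ of small diameter, and take a continuous path $\Gamma:[0,M]\to X$ with $\Gamma(j)\in X_j$. Let $c_j(u)=\alpha(u)(X_0\cup\dots\cup X_{j-1})$, which is affine in $u$. Define
\[ a_i(u)=\Gamma\Big(\sum_{j=1}^M\min\big\{1,\max\{0,\,i-Nc_j(u)\}\big\}\Big),\qquad i=1,\dots,N. \]
This is continuous in $u$, and it equals $\Gamma(j)$ whenever $Nc_j(u)+1\le i\le Nc_{j+1}(u)$. Thus at least $N\alpha(u)(X_j)-2$ of the points are at $\Gamma(j)$. A fine partition and a large $N$ give the required approximation. The map $b$ is constructed in the same way.
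\end{proof}

To treat algorithms whose state need not converge, we use Horn's theorem \cite{Horn}. It concerns convex subsets $S_0\subset S_1\subset S_2$ of a Banach space, with $S_0,S_2$ compact and $S_1$ relatively open in $S_2$, and a continuous map $\Lambda$ from $S_2$ into the space. If for some $m\ge1$ we have $\Lambda^j(S_1)\subseteq S_2$ for $1\le j<m$ and $\Lambda^j(S_1)\subseteq S_0$ for $m\le j<2m$, then $\Lambda$ has a fixed point in $S_0$.

\begin{theorem}\label{thm:nec}
Let $h$ be smooth on the open set $U$. Suppose that an algorithm of width $k$ reaches $h$ on $U$, and is either stable or ultimately bounded on $U$. Then $r(\mu)\le2k$ for every $\mu\in U$.
\end{theorem}

\begin{proof}
Suppose not, and apply Proposition \ref{prop:family} with $s=2k+1$. Let $x(u)=(a(u),b(u))$, and let $c(u,z)$ be the cut message for input $x(u)$ and state $z$.

We define a compact set $Z$ of pairs $(u,z)$ in which $z$ is an equilibrium for $x(u)$. In the stable case, $Z$ is the graph of $u\mapsto\zeta(x(u))$. In the ultimately bounded case, $Z$ is the set of all such pairs. It is closed, and all its members satisfy $|z|\le R_0$. If it is empty, take $P=0$ below.

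By Lemma \ref{lem:splice}(a) and (\ref{eq:mixed}), two members of $Z$ with $|u-u'|\ge1/4$ have different cut messages. By compactness, these messages are at least some $\delta>0$ apart. Cover $c(Z)$ by finitely many open balls of radius $\delta$ with centers $c_l=c(u_l,z_l)$, where $(u_l,z_l)\in Z$. Let $w_l(c)=\max\{0,\delta-|c-c_l|\}$, let $w_*>0$ be the minimum of $\sum_lw_l$ on $c(Z)$, and set
\[ P(c)=\frac{\sum_lw_l(c)\,u_l}{\max\{w_*,\sum_lw_l(c)\}} . \]
Then $P:\R^{2k}\to\R^{2k+1}$ is Lipschitz, and
\[ |P(c(u,z))-u|<1/4\qquad\text{for all }(u,z)\in Z. \]
The image of $P$ has Lebesgue measure zero, so it misses some point $p$ with $|p|<1/4$. Let $\pi_B$ be the projection onto $B$, and define
\[ G_\epsilon(u,z)=\pi_B\big(u+\epsilon\,[\,p-P(c(u,z))\,]\big). \]

For $\epsilon>0$, no member of $Z$ satisfies $G_\epsilon(u,z)=u$. Indeed, the vector in brackets is nonzero, so equality would force $|u|=1$ and make that vector a positive multiple of $u$. But its inner product with $u$ would then be at most $1/4-3/4$.

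In the stable case, this contradicts Brouwer's theorem for the map $u\mapsto G_1(u,\zeta(x(u)))$.

In the ultimately bounded case, consider $\Lambda_\epsilon(u,z)=(G_\epsilon(u,z),T(x(u),z))$. The iterates of $\Lambda_0$ are runs of the algorithm. Hence there are $m$ and $R_2>R_0+2$ such that, starting from $|z|\le R_0+2$, the $j$th iterate has $|z|\le R_2-1$ for $j<m$, and $|z|\le R_0$ for $j\ge m$. The first $2m$ iterates are continuous in $(\epsilon,u,z)$. For small $\epsilon>0$, Horn's theorem therefore applies to $\Lambda_\epsilon$ with
\[ S_0=B\times\{|z|\le R_0+1\},\quad S_1=B\times\{|z|<R_0+2\},\quad S_2=B\times\{|z|\le R_2\}. \]
The resulting fixed point belongs to $Z$ and satisfies $G_\epsilon(u,z)=u$, a contradiction.
\end{proof}

The proof uses one long path, and never compares the rules at different nodes. It remains valid if the rules and the state dimensions depend on $n$ and on the identity of the node.

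Each of the following smooth functions has a definite Hessian, and hence infinite rank, at every distribution. None is computable on any nonempty open set. Here $X=[0,1]$ and $F_\mu(t)=\mu([0,t])$.
\begin{itemize}
\item[(a)] The Gini mean difference $G(\mu)=\iint|x-x'|\,d\mu\,d\mu=2\int_0^1F_\mu(1-F_\mu)\,dt$ has $H_\mu(\sigma,\sigma)=-4\int_0^1F_\sigma^2\,dt$.
\item[(b)] The Cram\'er--von Mises statistic $\int_0^1(F_\mu(t)-t)^2dt$ has $H_\mu(\sigma,\sigma)=2\int_0^1F_\sigma^2\,dt$.
\item[(c)] Let $p_\mu$ be the convolution of $\mu$ with a fixed Gaussian density. The entropy estimate $-\int_0^1p_\mu\log p_\mu\,dt$ has $H_\mu(\sigma,\sigma)=-\int_0^1p_\sigma^2/p_\mu\,dt$. This is negative for $\sigma\neq0$, because $p_\sigma$ is then a nonzero analytic function.
\end{itemize}

\section{Reduction of generic functions to the solution of averaged equations}

Our positive results rest on an algorithm that solves an equation whose left side is an average over the nodes. The data are four continuous maps
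\[ \kappa:X\to\R^p,\qquad \psi:X\times\R^r\times\R^p\to\R^r,\qquad \varphi:X\times\R^r\to\R^\ell,\qquad g:\R^{r+p+\ell}\to\R, \]
where any of $p,r,\ell$ may be zero. We put
\[ m(\mu)=\int\kappa\,d\mu,\qquad \Psi_\mu(\theta)=\int\psi(x,\theta,m(\mu))\,d\mu(x). \]

\begin{theorem}\label{thm:alg}
Suppose that $\psi$ is Lipschitz in its last two arguments, uniformly in $x$, and that for some $c>0$,
\begin{equation}\label{eq:mono}
\langle\Psi_\mu(\theta)-\Psi_\mu(\theta'),\theta-\theta'\rangle\ge c\,|\theta-\theta'|^2\qquad\text{for all }\mu\in U,\ \theta,\theta'\in\R^r .
\end{equation}
Let $\theta(\mu)$ be the zero of $\Psi_\mu$. Then
\[ h(\mu)=g\Big(\theta(\mu),\,m(\mu),\int\varphi(x,\theta(\mu))\,d\mu(x)\Big) \]
is computable on $U$ with width $3r+2p+2\ell+1$.
\end{theorem}

The zero exists and is unique because $\theta\mapsto\theta-\epsilon\Psi_\mu(\theta)$ is a contraction for small $\epsilon$. It is continuous in $\mu$ because $c\,|\theta(\mu')-\theta(\mu)|\le|\Psi_{\mu'}(\theta(\mu))|$. Condition (\ref{eq:mono}) concerns only the average over the whole network; it may fail at individual nodes and over arbitrarily large regions. We prove Theorem \ref{thm:alg} in Section \ref{sec:alg}, and derive its consequences here.

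\begin{lemma}\label{lem:local}
Let $\varphi$ be a loss, and let $0$ be a critical point of $\Phi_{\mu_0}$ with invertible Hessian $J$. There are a closed ball $B$ about $0$, with projection $\pi$, and an open neighborhood $V$ of $\mu_0$ with the following properties. The function
\[ \omega(x,\theta)=J^{-1}\nabla_\theta\varphi(x,\pi\theta)-\pi\theta \]
is bounded, and Lipschitz in $\theta$ uniformly in $x$. For $\mu\in V$, the map $\theta\mapsto\int\omega(x,\theta)\,d\mu$ is $\frac12$-Lipschitz. The zero of $\theta+\int\omega(x,\theta)\,d\mu$ is interior to $B$, is the only critical point of $\Phi_\mu$ in $B$, is nondegenerate, and is continuous in $\mu$.
\end{lemma}

\begin{proof}
By joint continuity, choose a radius $\epsilon$ for $B$, and then $V$, so that for $\mu\in V$ and $\theta\in B$,
\[ \|J^{-1}\nabla^2\Phi_\mu(\theta)-I\|\le1/2,\qquad |J^{-1}\nabla\Phi_\mu(0)|\le\epsilon/4 . \]
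Since $\pi$ is nonexpansive, the Lipschitz claims follow. The map $\theta+\int\omega\,d\mu$ satisfies (\ref{eq:mono}) with $c=1/2$. Its zero is thus unique and continuous in $\mu$, and has norm at most $\epsilon/2$. On $B$, this map equals $J^{-1}\nabla\Phi_\mu$, whose derivative is invertible.
\end{proof}

\begin{theorem}[Sufficient condition for computability]\label{thm:suff}
(a) If $h$ has a variational form of dimension $r$ at $\mu_0$, then it is computable with width $3r+3$ on a neighborhood of $\mu_0$.

(b) If $h$ has a variational form at every point of a compact set $K\subseteq D$, then it is computable, with some finite width, on a neighborhood of $K$.
\end{theorem}

\begin{proof}
(a) Translate the critical point to $0$, and apply Lemma \ref{lem:local}. Shrink $V$ so that the critical point in the variational form lies in $B$. Now use Theorem \ref{thm:alg} with $p=0$, $\ell=1$ and $\psi=\theta+\omega$, taking as output the average of $\varphi(x,\pi\theta)$.

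(b) A weak neighborhood of $\mu_0$ contains a set of the form $\{\mu:|\int\kappa\,d(\mu-\mu_0)|<2\}$, with $\kappa$ continuous and vector-valued. By compactness, we can choose finitely many points $\mu_j$, with data $\varphi_j,\pi_j,\omega_j,V_j$ as in (a), and functions $\kappa_j$, such that the numbers $d_j=|\int\kappa_j\,d(\mu-\mu_j)|$ have two properties. First, $d_j<2$ implies $\mu\in V_j$. Second, the sets $\{d_j<1\}$ cover $K$.

Let $\kappa$ list all the $\kappa_j$, so that each $d_j$ is a Lipschitz function of $m$. Let $\chi_j=\min\{1,\max\{0,2-d_j\}\}$, and use one block of variables for each $j$, with
\[ \psi_j(x,\theta,m)=\theta_j+\chi_j(m)\,\omega_j(x,\theta_j). \]
Condition (\ref{eq:mono}) holds on all of $D$ with $c=1/2$. If $d_j<1$, the average $f_j$ of $\varphi_j(x,\pi_j\theta_j(\mu))$ equals $h(\mu)$. Let $w_j=\max\{0,1-d_j\}$, and let $w_*$ be half the minimum of $\sum_jw_j$ on $K$. The continuous output function $g=\sum_jw_jf_j/\max\{w_*,\sum_jw_j\}$ equals $h$ on the open set $\{\sum_jw_j>w_*\}$, which contains $K$.
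\end{proof}

We now connect the two conditions. Call $\mu_0$ \emph{regular} if it has full support and the rank is finite and constant near $\mu_0$.

\begin{theorem}\label{thm:form}
Let $h$ be smooth, and let $\mu_0$ be a regular point of rank $r$. Then $h$ has a variational form of dimension $r$ at $\mu_0$.
\end{theorem}

\begin{proof}
A symmetric form of rank $r$ is nondegenerate on some $r$-dimensional subspace. Choose directions $\sigma_1,\dots,\sigma_r$ with $[H_{\mu_0}(\sigma_i,\sigma_j)]$ invertible. We may assume that $\mu_0$ admits them. To arrange this, approximate them by finitely supported directions, and replace each point mass by $\mu_0$ conditioned on a small ball around that point. Full support makes this possible, and continuity of $h^{(2)}$ preserves invertibility.

Let $V_0$ be a convex open neighborhood of $\mu_0$ on which the rank is $r$ and this matrix remains invertible. Let $\Theta$ be a small open ball on which $\nu(\theta)=\mu_0+\sum_j\theta_j\sigma_j$ belongs to $V_0$. As our loss, we take the tangent to $h$ at $\nu(\theta)$:
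\begin{equation}\label{eq:loss}
\varphi(x,\theta)=h(\nu(\theta))+h^{(1)}(\nu(\theta);x)-\int h^{(1)}(\nu(\theta);\cdot)\,d\nu(\theta).
\end{equation}
Differentiation gives
\begin{equation}\label{eq:grad}
\partial_j\Phi_\mu(\theta)=H_{\nu(\theta)}\big(\mu-\nu(\theta),\sigma_j\big).
\end{equation}
Thus $0$ is a critical point of $\Phi_{\mu_0}$, with Hessian $-[H_{\mu_0}(\sigma_i,\sigma_j)]$. Lemma \ref{lem:local} gives a continuous nondegenerate critical point $\theta(\mu)$ on a neighborhood $V\subseteq V_0$ of $\mu_0$. It remains to prove that the critical value is $h(\mu)$.

Fix $\mu\in V$, write $\nu=\nu(\theta(\mu))$, and consider
\[ F(t,v)=h\Big(\nu+t(\mu-\nu)+\sum_jv_j\sigma_j\Big),\qquad 0\le t<1,\quad |v|<(1-t)\epsilon . \]
For small $\epsilon$, the argument is a convex combination of $\mu$ and $\nu(\theta(\mu)+v/(1-t))$, so it lies in $V_0$. The function $F$ is $C^3$, with derivatives continuous up to $t=0$. Its Hessian $F''$ has size $r+1$ and rank at most $r$, and the block $F_{vv}$ is invertible. Consequently, the $C^1$ vector field
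\[ Y=(1,s),\qquad s=-F_{vv}^{-1}F_{vt}, \]
satisfies $F''Y=0$.

Differentiating this identity in any direction $e$, and pairing with $Y$, gives $F'''(e,Y,Y)=0$. Differentiating it in the direction $Y$ then gives $F''(\partial_YY)=0$. Since $\partial_YY=(0,s_t+s_vs)$ and $F_{vv}$ is invertible, we obtain
\[ s_t=-s_v\,s . \]
Along $v=0$, this is a homogeneous linear differential equation for $s(t,0)$. By (\ref{eq:grad}), $F_{vt}(0,0)=0$, so $s(t,0)=0$ for all $t$. The identity $F''Y=0$ now yields $F_{tt}(t,0)=0$. Hence $h$ is affine on the segment from $\nu$ to $\mu$, and
\[ h(\mu)=h(\nu)+\int h^{(1)}(\nu;\cdot)\,d(\mu-\nu)=\Phi_\mu(\theta(\mu)).\qedhere \]
\end{proof}

We can now state the main result.

\begin{theorem}[Characterization]\label{thm:main}
Let $h$ be smooth on an open set $U\subseteq D$. There is a nowhere dense set $\mathcal N\subset U$ such that the following are equivalent for every $\mu\in U\setminus\mathcal N$.
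\begin{itemize}
\item[(i)] The function $h$ is computable on some neighborhood of $\mu$.
\item[(ii)] The local rank $\rho(\mu)$ is finite.
\item[(iii)] The function $h$ has a variational form at $\mu$.
\end{itemize}
When they hold, the least width $k$ possible in (i) satisfies
\[ \rho(\mu)/2\ \le\ k\ \le\ 3\rho(\mu)+3 . \]
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) and the lower bound hold at every $\mu\in U$.
\end{theorem}

\begin{proof}
The last sentence follows from Theorems \ref{thm:suff} and \ref{thm:nec}. By Theorem \ref{thm:form}, each regular point has an open neighborhood at every point $\mu$ of which $h$ has a variational form of dimension $\rho(\mu)$. Let $U_0$ be the union of these neighborhoods, and let $\mathcal N=\{\rho<\infty\}\setminus U_0$. The equivalence and the upper bound then hold outside $\mathcal N$.

An open set that meets $\mathcal N$ contains a nonempty open set on which the rank is bounded. Near a point of maximal rank in that set, the rank is constant, by lower semicontinuity. Distributions with full support are dense, so the set contains a regular point. It therefore contains a nonempty open subset of $U_0$. This shows that $\mathcal N$ is nowhere dense.
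\end{proof}

A \emph{polynomial statistic}, also called a V-statistic, is a function $h(\mu)=\int W\,d\mu^{\otimes d}$, where $W$ is continuous and symmetric on $X^d$. For these functions, the characterization is exact and global.

\begin{corollary}
For a polynomial statistic $h$, the following are equivalent: $h$ is computable on some nonempty open set; $h$ is computable on $D$; $h$ is a polynomial in finitely many averages $\int\kappa_j\,d\mu$ of continuous functions.
\end{corollary}

\begin{proof}
The third property implies the second, by Theorem \ref{thm:alg} with $r=\ell=0$, and the second implies the first. Assume the first. By Theorem \ref{thm:nec}, the rank is bounded on an open set, which then contains a regular point.

At that point, the loss (\ref{eq:loss}) is a polynomial in $\theta$. Its coefficients, together with the constant function, span a finite-dimensional space $\mathcal F$ of continuous functions on $X$. On the set $V$ from the proof of Theorem \ref{thm:form}, the averages of the members of $\mathcal F$ determine $\Phi_\mu$, and hence $h(\mu)$.

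Let $\sigma$ be a signed measure that annihilates $\mathcal F$, and choose $\nu\in V$ that admits $\sigma$. For $\lambda\in D$, the polynomial $h((1-s)\nu+s\lambda+t\sigma)$ does not depend on $t$ when $s\ge0$ and $|t|$ are small. It is therefore independent of $t$ for all $s$. Differentiating in $t$ at $(s,t)=(1,0)$ gives
\[ \int W\,d\sigma\,d\lambda^{\otimes(d-1)}=0 . \]
By homogeneity, this holds for $\lambda=\sum_{j=2}^dt_j\delta_{x_j}$ with any $t_j\ge0$. The coefficient of $t_2\cdots t_d$ shows that $\sigma$ annihilates $W(\cdot,x_2,\dots,x_d)$. All these functions thus belong to $\mathcal F$. By symmetry the same holds in each variable, so $W$ is a linear combination of products of members of $\mathcal F$.
\end{proof}

The same methods determine how well the Gini mean difference can be approximated.

\begin{corollary}
Let $X=[0,1]$, and let $e_k$ be the infimum of $\sup_D|h-G|$ over the functions $h$ computable on $D$ with width $k\ge1$. Then $e_k\ge1/(128k^2)$. Moreover, $e_k\le5/M^2$ for every positive integer $M$ with $6M+3\le k$.
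\end{corollary}

\begin{proof}
For $u$ in the unit sphere of $\R^{2k+1}$, the polynomial $P_u(t)=\sum_{j=0}^{2k}u_jt^j$ is nonzero at $2k$ or more of the points $1,\dots,4k$. Let $v_i(u)$ be the projection of $CP_u(i)$ onto $[-1,1]$. By compactness, there is a $C$ such that, for every $u$, at least $2k$ of the $v_i(u)$ equal $\pm1$. Put
\[ a_i(u)=\frac{2i-1+v_i(u)}{8k},\qquad i=1,\dots,4k, \]
and give the input $(a(u),a(u))$ to a path with $8k$ nodes.

The limiting cut message is continuous in $u$, by Lemma \ref{lem:splice}(b). By the Borsuk--Ulam theorem, it agrees at some pair $u,-u$. By Lemma \ref{lem:splice}(a), $h$ takes the same value at $\mu=\mu_{a(u)}$, at $\mu'=\mu_{a(-u)}$, and at their midpoint. The functions $F_\mu$ and $F_{\mu'}$ differ by $1/(4k)$ on a set of length at least $1/2$. Hence
\[ 2\sup_D|h-G|\ \ge\ G\Big(\frac{\mu+\mu'}2\Big)-\frac{G(\mu)+G(\mu')}2=\frac12\int_0^1(F_\mu-F_{\mu'})^2\,dt\ \ge\ \frac1{64k^2}. \]

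For the upper bound, let $S(t)=\min\{1,\max\{0,M^2t\}\}$ and $F(t)=\int S(t-x)\,d\mu(x)$. This is the distribution function obtained by adding independent noise, uniform on $[0,M^{-2}]$, to the input. Thus $2\int_\R F(1-F)\,dt$ is within $M^{-2}$ of $G(\mu)$.

Define $\theta_j$ by $\theta_j+F(\theta_j)=j/M$, for $0\le j\le2M+1$. Then $\theta_0=0$ and $\theta_{2M+1}=1+1/M$. The other $2M$ equations satisfy the hypotheses of Theorem \ref{thm:alg} on $D$, with $c=1$. Put $c_j=j/M-\theta_j$ and
\[ \varphi(x,\theta)=2\sum_{j=1}^{2M+1}\int_{\theta_{j-1}}^{\theta_j}\big[(1-2c_j)S(t-x)+c_j^2\big]\,dt . \]
The average of $\varphi$ at the solution is computable with width $6M+3$. It exceeds $2\int F(1-F)\,dt$ by $2\sum_j\int_{\theta_{j-1}}^{\theta_j}(F-c_j)^2dt$. This is at most $4/M^2$, because $|F-c_j|\le1/M$ on the $j$th interval.
\end{proof}

All our algorithms use the weighted Laplacian
\[ (Lv)_i=\sum_{j\sim i}\frac{v_i-v_j}{4\max\{d_i,d_j\}}, \]
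where $d_i$ is the degree of node $i$. One component of every message carries the sender's degree. The matrix $L$ is symmetric, its eigenvalues lie in $[0,1/2]$, and its kernel is spanned by the all-ones vector $\one$.

The last result of this section shows that Theorem \ref{thm:nec} fails without a stability or boundedness assumption.

\begin{theorem}
Every continuous $h:D\to\R$ is reached on $D$ by an algorithm of width $3$ whose state is unbounded.
\end{theorem}

\begin{proof}
By the Stone--Weierstrass theorem, for each $N$ there is a finite sum $h_N(\mu)=\sum_jc_j\exp(\int\kappa_j\,d\mu)$ within $1/N$ of $h$. Give each node registers $v,s,s',y$, and consider the following program, run in stages $N=1,2,\dots$.

Stage $N$ begins with $s\leftarrow0$. For each term $j$, it executes $v\leftarrow\kappa_j(x_i)$, then $v\leftarrow v-Lv$ a number $T_N$ of times, then $s'\leftarrow s+c_je^v$, and then $s\leftarrow s'$. It ends with $y\leftarrow s$. There are finitely many networks with at most $N$ nodes. We can thus choose $T_N$ so that, on all of them, the resulting Euclidean bounds on the averaging errors guarantee $|y-h_N|\le1/N$.

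To run this program with a continuous time-invariant rule, give each node a real clock $\tau$. At every step, the clock becomes one plus the largest clock among the node and its neighbors. Let $\alpha_l:\R\to[0,1]$ be continuous, equal to $1$ on $[4l,4l+1]$, and zero outside $(4l-1,4l+2)$. A node executes the $l$th instruction with weight $\alpha_l(\tau)$; that is, the affected register moves by this fraction of the prescribed change.

After $n$ steps, all clocks agree and advance by one per step. Every later instruction is then executed at least once with weight one, and possibly with further weights immediately before or after. For an averaging instruction, these extra steps preserve the mean and do not increase the Euclidean distance from it. For the other instructions, they do not affect the final value. While $y$ is being updated, it stays between its old and new values. Hence $y_i(t)\to h(\mu_x)$.
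\end{proof}

We close the section with some examples and an open point.
\begin{itemize}
\item[(a)] The variance is $\min_\theta\int(x-\theta)^2d\mu$, and has rank one. Every continuous function of finitely many moments is computable on $D$.
\item[(b)] Suppose that a loss on $X\times\R^r$ has a uniformly Lipschitz gradient, and that $\Phi_\mu$ is strongly convex, uniformly over $\mu\in U$. Then its minimum value and each coordinate of its minimizer are computable on $U$, even if the individual losses are not convex.
\item[(c)] Let $\theta(\mu)$ be a continuous branch of solutions of an estimating equation $\int\psi(x,\theta)\,d\mu=0$ with invertible Jacobian. If the components of $\psi$ are losses and $g$ is $C^2$, then $g(\theta(\mu))$ is locally computable. Indeed, it is a nondegenerate critical value of $g(\theta)+\lambda\cdot\int\psi(x,\theta)\,d\mu$ in the variables $(\theta,\lambda)$.
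\item[(d)] We do not know whether (ii) implies (i) at the points of $\mathcal N$ for a general smooth function.
\end{itemize}

\section{The proof of Theorem \ref{thm:alg}}\label{sec:alg}

We first describe a subroutine that tracks the average of a time-varying signal. We fix a network. Constants denoted by $C$ may change from line to line. They may depend on the network and on the maps that define the algorithm, but not on the inputs or the initial state, and the nodes never use them. A bar denotes the average over the nodes.

\subsection{Distributed average tracking}

Suppose that node $i$ has a signal $v_i(t)$. A \emph{tracker} keeps two variables $a_i,b_i$ at each node, sends both to the neighbors, and performs the update
\[ a(t+1)=v(t)-Lb(t),\qquad b(t+1)=b(t)+La(t). \]
The \emph{estimate} at node $i$ is $a_i$. The mean $\bar b$ is constant. Vector signals are treated coordinate by coordinate. Let $L^\dagger$ be the pseudoinverse of $L$. For a reference signal $v^*$, define the error
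\[ E[v^*]=\big(a-\bar v^*\one,\ b-\bar b\one-L^\dagger v^*\big)\in\R^n\times\one^\perp . \]

\begin{lemma}\label{lem:track}
There is a linear map $A$ of $\R^n\times\one^\perp$, with spectral radius less than one, such that for every $v^*$,
\begin{equation}\label{eq:track}
E[v^*](t+1)=A\,E[v^*](t)+(v(t)-v^*,0).
\end{equation}
\end{lemma}

\begin{proof}
Substitution gives (\ref{eq:track}) with $A(e,e')=(-Le',\,e'+Le)$. This map sends $(\one,0)$ to zero. For each eigenvalue $\lambda\in(0,1/2]$ of $L$, it has a block of size two with characteristic polynomial $\xi^2-\xi+\lambda^2$. The roots $(1\pm\sqrt{1-4\lambda^2})/2$ lie in $(0,1)$.
\end{proof}

We use three consequences. If $v(t)\to v^*$, then the tracker converges and all estimates tend to $\bar v^*$. If $E[v^*](0)$ and $\sup_t|v(t)-v^*|$ are small, then $E[v^*](t)$ stays small. Finally, let $E(t)=E[v(t)](t)$ be the error relative to the current signal. In a norm for which $A$ is a contraction, there is $\beta<1$ such that
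\begin{equation}\label{eq:current}
\|E(t+1)\|\le\beta\|E(t)\|+C\,|v(t+1)-v(t)| .
\end{equation}

\subsection{The equation-solving algorithm}

Each node keeps a candidate solution $\theta_i\in\R^r$, and moves it against the tracked residual. This works if the step size is below a threshold that depends on the network, which the nodes do not know. We therefore limit the step size in two ways. It decreases with the accumulated motion $\tau_i$, which will give global convergence. It is also at most the size of the residual, which will give stability.

Node $i$ runs three trackers:
\begin{itemize}
\item[(a)] one with signal $\kappa(x_i)$, whose estimate is $m_i$;
\item[(b)] one with signal $\psi(x_i,\theta_i,m_i)$, whose estimate is $\gamma_i$;
\item[(c)] one with signal $\varphi(x_i,\theta_i)$, whose estimate is $f_i$.
\end{itemize}
Its output is $g(\theta_i,m_i,f_i)$. Writing $+$ for the next time step, its remaining updates are
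\begin{gather*}
\eta_i=\min\Big\{|\gamma_i|,\frac1{1+|\tau_i|}\Big\},\qquad u_i=\eta_i\gamma_i,\\
\theta_i^+=\theta_i-(L\theta)_i-u_i,\qquad \tau_i^+=\tau_i+|u_i|^2 .
\end{gather*}
A message contains the degree, $\theta_i$, and the tracker variables. The width is $1+r+2(p+r+\ell)$, as claimed.

Fix an input with $\mu=\mu_x\in U$. Let $E_1,E_2$ be the errors of the first two trackers relative to their current signals. Put
\begin{gather*}
e=\bar\theta-\theta(\mu),\qquad \Delta=(\theta_i-\bar\theta)_{i},\qquad w=\|E_2\|+C_1(|\Delta|+\|E_1\|),\\
\mathcal V=|e|^2+w^2,\qquad Q=\sum_i\eta_i|\gamma_i|^2,\qquad \eta=\max_i\eta_i .
\end{gather*}
Note that $|u|^2\le\eta Q$.

\begin{proposition}\label{prop:lyap}
For a suitable $C_1$, there are $\eta_0,c_0>0$, independent of the input and the state, such that
\[ \eta\le\eta_0\quad\Longrightarrow\quad \mathcal V^+\le\mathcal V-c_0(Q+w^2). \]
Moreover, $|\gamma_i-\Psi_\mu(\bar\theta)|\le Cw$ and $\eta\le C\sqrt{\mathcal V}$ in every state.
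\end{proposition}

\begin{proof}
The first tracker has a constant signal, so $|m_i-m(\mu)|$ and $|m_i^+-m_i|$ are at most $C\|E_1\|$. Also, $|\theta^+-\theta|\le|\Delta|+|u|$, and $I-L$ is a contraction on $\one^\perp$. By (\ref{eq:current}) and the Lipschitz property of $\psi$, there is $\beta<1$ with
\[ \|E_1^+\|\le\beta\|E_1\|,\qquad |\Delta^+|\le\beta|\Delta|+|u|,\qquad \|E_2^+\|\le\beta\|E_2\|+C(|\Delta|+\|E_1\|+|u|). \]
For large $C_1$, these give $w^+\le\frac{1+\beta}2w+C|u|$. Squaring, we find $\alpha>0$ such that
\begin{equation}\label{eq:w}
(w^+)^2\le(1-\alpha)w^2+C\eta Q .
\end{equation}

The estimate $\gamma_i$ is within $C\|E_2\|$ of the average of the signals $\psi(x_j,\theta_j,m_j)$. That average is within $C(|\Delta|+\|E_1\|)$ of $\Psi_\mu(\bar\theta)$. Hence $|\gamma_i-\Psi_\mu(\bar\theta)|\le Cw$. Since $|\Psi_\mu(\bar\theta)|\le C|e|$, we also have
\[ \eta_i\le|\gamma_i|\le C(|e|+w). \]
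This proves the last two claims. Using (\ref{eq:mono}), we obtain, for some $c_1>0$,
\[ \langle e,\gamma_i\rangle\ge c|e|^2-C|e|w\ge\tfrac c2|e|^2-Cw^2\ge c_1|\gamma_i|^2-Cw^2 . \]
Because $e^+=e-\frac1n\sum_i\eta_i\gamma_i$, it follows that
\[ |e^+|^2\le|e|^2-\frac{2c_1}nQ+C\eta w^2+\eta Q . \]
Adding (\ref{eq:w}) and taking $\eta_0$ small proves the first claim.
\end{proof}

We now prove convergence from an arbitrary state. Each $\tau_i$ is nondecreasing. If $\tau_i\to\infty$, then $\eta_i\to0$. Otherwise $u_i\to0$, and again $\eta_i\to0$, because $\eta_i^2\le|u_i|$. So $\eta\le\eta_0$ from some time on, and Proposition \ref{prop:lyap} gives
\[ \sum_t\big(Q(t)+w(t)^2\big)<\infty . \]
Since $|u|^2\le Q$, every $\tau_i$ converges. As the $\tau_i$ are bounded, $Q\to0$ implies $\gamma_i\to0$. Together with $w\to0$, this gives $\Psi_\mu(\bar\theta)\to0$, and thus $e\to0$ by (\ref{eq:mono}). Therefore $\theta_i\to\theta(\mu)$ and $m_i\to m(\mu)$. All three signals converge, so the trackers converge, and every output tends to $h(\mu)$.

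It remains to prove stability. The function $\mathcal V$ is continuous in the input and the state, and it vanishes at the limit of any run. After a sufficiently small perturbation of that limit and of the input, we have $C\sqrt{\mathcal V(0)}\le\eta_0$. By induction, Proposition \ref{prop:lyap} then applies at every step, and yields
\[ \mathcal V(t)\le\mathcal V(0),\qquad \sum_t|u(t)|^2\le\mathcal V(0)/c_0 . \]
Thus $\theta_i$, $m_i$ and $\tau_i$ remain as close as desired to their unperturbed values. So do the three signals, by continuity. So do the tracker variables, by Lemma \ref{lem:track} and the conservation of $\bar b$. This proves Theorem \ref{thm:alg}. \qed

\subsection{A geometrically convergent variant}

The step sizes above tend to zero, and we claim no rate for that algorithm. A larger width gives a geometric rate.

\begin{proposition}
If $h$ has a variational form of dimension $r$ at $\mu_0$, then it is computable near $\mu_0$ with width $r^2+3r+3$ by an algorithm whose state and outputs converge geometrically, at a rate that depends on the network.
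\end{proposition}

\begin{proof}
Assume that $\theta(\mu_0)=0$, and write $\nabla_\theta\varphi(x,\theta)=\kappa(x)\theta+\tilde\omega(x,\theta)$, where $\kappa(x)=\nabla^2_\theta\varphi(x,0)$. Let $R$ be a bounded Lipschitz map on symmetric matrices that agrees with inversion near $\int\kappa\,d\mu_0$. Choose a closed ball about $0$, with projection $\pi$, on which every $\tilde\omega(x,\cdot)$ has Lipschitz constant at most $1/(10\sup\|R\|)$.

Run three trackers, with signals $\kappa(x_i)$, $\tilde\omega(x_i,\theta_i)$ and $\varphi(x_i,\theta_i)$, and estimates $m_i$, $\gamma_i$ and $y_i$, where now
\[ \theta_i=\pi\big(-R(m_i)\gamma_i\big). \]
The width is $1+r(r+1)+2r+2$. For $\mu$ near $\mu_0$, this relation is satisfied by $\theta^*=\theta(\mu)$, $m^*=\int\kappa\,d\mu$ and $\gamma^*=\int\tilde\omega(x,\theta^*)\,d\mu$. Measure the three tracker errors relative to the signals obtained by setting every $\theta_i=\theta^*$, and let $\epsilon_0$ be the sum of their initial norms.

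In (\ref{eq:track}), the transfer function from $v-v^*$ to $a-\bar v^*\one$ is $1/\xi$ on the kernel of $L$. On any other eigenspace it is
\[ \frac{\xi-1}{(\xi-\xi_1)(\xi-\xi_2)},\qquad 0<\xi_2\le\tfrac12\le\xi_1<1 . \]
On the unit circle, $|\xi-1|\le2|\xi-\xi_1|$ and $|\xi-\xi_2|\ge1/2$. The gain is therefore at most $4$, on every network. For the given network, choose $\beta<1$, larger than the spectral radius of $A$, so that the gain on $|\xi|=\beta$ is at most $5$.

Let $\|v\|_T^2=\sum_{t\le T}\beta^{-2t}|v(t)|^2$. Then $\|m-m^*\|_T\le C\epsilon_0$, and
\[ |\tilde\omega(x_i,\theta_i)-\tilde\omega(x_i,\theta^*)|\le\tfrac1{10}|\gamma_i-\gamma^*|+C|m_i-m^*| . \]
Parseval's identity and causality give $\|\gamma-\gamma^*\|_T\le\frac12\|\gamma-\gamma^*\|_T+C\epsilon_0$ for every $T$. Hence $|\theta_i(t)-\theta^*|\le C\beta^t\epsilon_0$. By (\ref{eq:track}), all three tracker errors are at most $C\beta^t\epsilon_0$. This proves geometric convergence. It also proves stability, since the reference state is continuous in the input and in the conserved means $\bar b$.
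\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Abe} H. Abelson, Lower bounds on information transfer in distributed computations, \emph{J. ACM} 27, 1980.
\bibitem{BGP} D. Bauso, L. Giarr\'e, R. Pesenti, Non-linear protocols for optimal distributed consensus in networks of dynamic agents, \emph{Systems \& Control Letters} 55, 2006.
\bibitem{Chen} P. Chen, A lower bound for the dimension of the message space of the decentralized mechanisms realizing a given goal, \emph{J. Math. Economics} 21, 1992.
\bibitem{Cor} J. Cort\'es, Distributed algorithms for reaching consensus on general functions, \emph{Automatica} 44, 2008.
\bibitem{CGHE} P. Czerner, R. Guttenberg, M. Helfrich, J. Esparza, Decision power of weak asynchronous models of distributed computing, arXiv:2102.11630, 2021.
\bibitem{DV} G. A. Di Luna, G. Viglietta, Universal finite-state and self-stabilizing computation in anonymous dynamic networks, arXiv:2409.00688, 2024.
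\bibitem{DHS} J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, \emph{J. Machine Learning Research} 12, 2011.
\bibitem{FYL} R. A. Freeman, P. Yang, K. M. Lynch, Stability and convergence properties of dynamic average consensus estimators, \emph{Proc. IEEE CDC}, 2006.
\bibitem{FK} R. Frongillo, I. A. Kash, Elicitation complexity of statistical properties, \emph{Biometrika} 108, 2021.
\bibitem{HN} P. Hartman, L. Nirenberg, On spherical image maps whose Jacobians do not change sign, \emph{Amer. J. Math.} 81, 1959.
\bibitem{HOT09} J. M. Hendrickx, A. Olshevsky, J. N. Tsitsiklis, Distributed anonymous function computation in information fusion and multiagent systems, arXiv:0907.2949, 2009.
\bibitem{HOT11} J. M. Hendrickx, A. Olshevsky, J. N. Tsitsiklis, Distributed anonymous discrete function computation, \emph{IEEE Trans. Automatic Control} 56, 2011.
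\bibitem{Horn} W. A. Horn, Some fixed point theorems for compact maps and flows in Banach spaces, \emph{Trans. Amer. Math. Soc.} 149, 1970.
\bibitem{HHB} Q. Hui, W. M. Haddad, S. P. Bhat, Finite-time semistability and consensus for nonlinear dynamical networks, \emph{IEEE Trans. Automatic Control} 53, 2008.
\bibitem{LT} Z.-Q. Luo, J. N. Tsitsiklis, On the communication complexity of distributed algebraic computation, \emph{J. ACM} 40, 1993.
\bibitem{MR} K. Mount, S. Reiter, The informational size of message spaces, \emph{J. Economic Theory} 8, 1974.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, \emph{SIAM J. Optimization} 27, 2017.
\bibitem{OM} R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automatic Control} 49, 2004.
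\bibitem{VZ} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, L. Schenato, Newton--Raphson consensus for distributed convex optimization, \emph{IEEE Trans. Automatic Control} 61, 2016.
\end{thebibliography}

\end{document}
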